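# Width Times Data: What Local Signal Adaptivity Is Worth to a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network with one trained filter can find a signal patch among $k$ noise patches, while its tangent kernel of bounded width cannot [Karp et al., 2021]. We ask whether a kernel can pay for its lack of adaptivity with data instead of width, and we determine the exchange rate. For a kernel that sums $N$ fixed features over the patches and is trained on $n$ images, the threshold is
$$N\cdot\min(n,N)\asymp k^2 .$$
Below it, every kernel predictor has classification error close to $1/2$. This holds for arbitrary features and any symmetric background distribution, provided the signal is drawn like a background patch. Above it, the convolutional neural tangent kernel (CNTK) succeeds. In particular, the CNTK can learn with $O(\log^2k)$ filters, and it can learn from a single image, but width times sample size must be at least of order $k\log^2k$. The network trained by SGD needs one filter and $O(\log^3k)$ images.

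## 1 Introduction

Separations between neural networks and kernels are usually stated for one resource at a time: the kernel needs many features, or it needs many samples. Karp et al. [2021] proved a separation of the first kind for a model of image classification. Their convolutional network (CNN) learns to threshold out a noisy background, an ability they call *local signal adaptivity* (LSA), while the corresponding CNTK needs $\omega(1)$ filters. They suggested that a separation of the second kind might hold at infinite width.

We study the two resources together: *can a kernel trade width for data, and at what rate?* The question has a nontrivial answer because of a particular property of this model. Every training image contains the target as one of its patches, so the span of the training features depends on the target even though the features are fixed.

**Our setting:** An image has one signal patch $\pm\mathbf w_\star$ and $k$ background patches, of dimension $d\approx k/\log^2k$. We compare the CNN of Karp et al. with all kernels that sum a fixed feature map over the patches, in 0-1 loss.

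**Our result:** Each row of the following table suffices for error $0.01$ (Theorems 1 and 3).

| Learner | Filters | Images |
|---|---|---|
| CNN trained by SGD | $1$ | $O(\log^3k)$ |
| Narrow CNTK | $O(\log^2k)$ | $O(k)$ |
| Wide CNTK | $O(k\log^2k)$ | $1$ |

The gap in width alone is therefore only polylogarithmic, and there is no gap in samples alone. Our main result, Theorem 2, shows that the trade-off between the last two rows is optimal up to constants, whatever the features and however the kernel coefficients are chosen. Measured by the product of the two resources, LSA is worth a factor of $k^{1-o(1)}$.

## 2 Related work

**Signal patches in noise.** Karp et al. [2021] train the CNN on $\mathrm{poly}(k)$ images and rule out CNTKs of constant width. On a variant of their distribution, Lahoti et al. [2024] train a CNN on $\widetilde O(\sigma^2(k+d))$ images, where $\sigma^2$ is the noise variance, and prove lower bounds for locally and fully connected networks. Their idea of aligning the filter weakly and then thresholding also underlies our Theorem 1, which serves as the benchmark for our kernel results. Barnfield et al. [2025] separate attention from pooled linear classifiers on a related task.

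**Kernel lower bounds.** The standard argument regards the span of $n$ training features as a space independent of the target, and bounds what a space of dimension $\min(n,N)$ can approximate [Yehudai and Shamir, 2019, Kamath et al., 2020]. That argument does not apply here, and Theorem 3 shows that its conclusion fails. Barzilai [2026] obtains a distribution-free separation from a lower bound on the dimension needed for exact representation. Our bound applies to feature spaces that are large enough to contain an accurate classifier.

**Minimum vs. product.** In random feature regression and Gaussian mixture classification, performance is governed by $\min(n,N)$ [Mei et al., 2021, Refinetti et al., 2021]. Edelman et al. [2023] prove product trade-offs for gradient-trained networks on sparse parities, and observe that kernels have no such flexibility on that task. For isotropic Gaussian features and the mean classifier, the scale $Nn\asymp k^2$ is the familiar threshold for noise accumulation [Fan and Fan, 2008], and Theorem 3 is a calculation of that kind. The new point is the converse: anisotropic, sparse or heavy-tailed features do no better, even with optimal coefficients.

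**Pooled kernels.** The kernels we study are the set kernels of Gärtner et al. [2002]. Tangent kernels with a large negative bias, which we use in Theorem 3, were analyzed in another setting by Yang et al. [2023].

## 3 Problem setup

**Data distribution.** Let $\mu$ be a distribution on $\mathbb R^d$ that is invariant under $x\mapsto-x$. The label $y$ is uniform on $\{\pm1\}$. The image $X=(X_1,\dots,X_{k+1})$ has one patch equal to $y\mathbf w_\star$ and $k$ independent background patches drawn from $\mu$. The position of the signal is irrelevant to all our models. We write $\mathrm{err}(f)=\Pr[yf(X)\le0]$.

**Relevant problem parameters.** The *standard setting* is
$$d=\lceil k/\log^2k\rceil,\qquad \sigma^2=1/d,\qquad \mu=\mathcal N(0,\sigma^2I_d),\qquad k\to\infty .$$
With $\|\mathbf w_\star\|=1$, this is, up to rounding, the setting of the separation in Karp et al. We call $\mathbf w_\star$ *nearly unit* if $|\|\mathbf w_\star\|-1|\le d^{-1/3}$. A signal drawn from $\mu$ is nearly unit with probability $1-o(1)$.

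**CNN and training algorithm.** The network is
$$f_{\mathbf w,b}(X)=\sum_i\phi_b(\langle\mathbf w,X_i\rangle),\qquad \phi_b(z)=\mathrm{ReLU}(z+b)-\mathrm{ReLU}(-z+b).$$
It is trained by SGD on the logistic loss with fresh mini-batches and step sizes $\eta_{\mathbf w},\eta_b$. Training starts from $b^{(0)}=0$ and $\mathbf w^{(0)}\sim\mathcal N(0,\sigma_0^2I_d)$, and $f_t$ is the network after $t$ steps.

**Kernel predictors.** Given a Borel map $\psi:\mathbb R^d\to\mathbb R^N$, let
$$\Psi(X)=\sum_i\psi(X_i),\qquad K(X,X')=\langle\Psi(X),\Psi(X')\rangle .$$
Given independent training examples $(X^a,y_a)_{a\le n}$, a *kernel predictor* is any function $\beta+\sum_a\alpha_aK(X^a,\cdot)$. This includes the outputs of kernel ridge regression, support vector machines, and SGD on the features from zero with any loss. Let $\mathrm{err}^*$ be the infimum of the error over all $(\alpha,\beta)$, so the coefficients may depend on $\mathbf w_\star$.

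The CNTK of Karp et al. with $m$ filters has $N=md$ and
$$\psi(x)=\Big(x\,\mathbf 1\{|\langle\mathbf w_j^{(0)},x\rangle|+b_j\ge0\}\Big)_{j\le m},\qquad \mathbf w_j^{(0)}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_0^2I_d).$$
Its biases $b_j$ are fixed in advance. For $m=\infty$, the kernel is the limit of $K/m$.

**Additional notation.** The letters $c,C,C_1$ denote positive absolute constants, and $P_W$ is the orthogonal projection onto $W$. We set
$$\Lambda=N\min(n,N)/k^2 .$$

## 4 Neural network results

**Theorem 1.** *In the standard setting, let $\mathbf w_\star$ be nearly unit. Take $0<\sigma_0\le k^{-3}$, $\eta_{\mathbf w}=1$, $\eta_b=k^{-1/2}$ and batch size $B=\lceil1000\log^3k\rceil$. With probability $1-o(1)$, for all $2\le t\le k$,*
$$\mathrm{err}(f_t)\le\frac1k\qquad\text{and}\qquad\frac{|\langle\mathbf w^{(t)},\mathbf w_\star\rangle|}{\|\mathbf w^{(t)}\|}=O\Big(\frac{\log^{5/2}k}{\sqrt k}\Big).$$

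Thus $2B$ images suffice, although the filter remains almost orthogonal to the signal. The step sizes differ from those of Karp et al., who take $\eta_b/\eta_{\mathbf w}=1/k$. The proof is in Appendix A.

**Finding the signal.** The first step produces a filter that is mostly noise. Even so, its response to the signal exceeds its typical response to a background patch by a large multiple of $\sqrt{\log k}$.

**Finding the threshold.** The second step moves the signal response to about $1$ and the bias to about $-1/\pi$. The background is then thresholded out.

## 5 Kernel results

A lower bound for arbitrary $\psi$ must exclude features that recognize the signal in advance. For example, if $\|\mathbf w_\star\|=1$ and $\mu$ is Gaussian, then $\psi(x)=x\mathbf 1\{\|x\|=1\}$ learns from one image. Drawing $\mathbf w_\star$ from $\mu$ excludes this. The following weaker condition also accommodates signals of norm exactly one.

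**Definition.** A signal distribution $\nu$ is *camouflaged* for $\psi$ if $w\sim\nu$ can be coupled with vectors $z',z''$ and scalars $a',a''$ as follows. The laws of $z'$ and $z''$ are each at most $2\mu$, we have $|a'|+|a''|\le2$, and
$$\psi(yw)=a'\psi(yz')+a''\psi(yz'')\qquad\text{for both }y=\pm1 .$$

**Lemma 1.** *The distribution $\nu=\mu$ is camouflaged for every $\psi$. If $\mu=\mathcal N(0,I_d/d)$ and $d$ is large, the uniform distribution on the unit sphere is camouflaged in each of these cases:*

1. *$\psi$ is positively homogeneous of degree one.*
2. *$\psi$ is affine on every coset of $U^\perp$, for some subspace $U$ of dimension at most $d/2$.*

Case 2 includes the CNTK with $m\le d/2$: take $U$ to be the span of the filters.

**Theorem 2** (Main result). *Let $\mu$ be symmetric, let $\psi:\mathbb R^d\to\mathbb R^N$ be Borel, and let $\mathbf w_\star\sim\nu$ with $\nu$ camouflaged for $\psi$. For all $k,d,N,n\ge1$,*
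$$\mathbb E[\mathrm{err}^*]\ge\frac12-C\Lambda^{1/9}.$$

No moment assumption is made on $\mu$ or $\psi$. By conditioning, the theorem also covers random feature maps that are independent of the signal and the data. The CNTK attains the threshold at every width.

**Theorem 3.** *In the standard setting, let $\mathbf w_\star$ be nearly unit and $1\le m\le\infty$. Put $p=\max(m^{-1/2},1/k)$ and $b_j=-\sigma_0z_p$, where $\Pr[|\mathcal N(0,1)|\ge z_p]=p$. For large $k$, the CNTK predictor $\sum_ay_aK(X^a,\cdot)$ has expected error at most*
$$C\Big(\frac{k}{md}+\frac{k^2}{mdn}+\frac1{\sqrt m}+\frac1d\Big).$$

This bound tends to zero whenever $\Lambda\to\infty$. For $\mathbf w_\star\sim\mu$, the two theorems therefore match for all $m$ and $n$. For the exact distribution of Karp et al., they give the following.

**Corollary 1.** *In the standard setting, fix any unit vector $\mathbf w_\star$ and let $m\le d/2$.*

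1. *If $m=o(\log^2k)$ or $mn=o(k\log^2k)$, then the CNTK has $\mathbb E[\mathrm{err}^*]\ge\frac12-o(1)$ for every fixed choice of biases.*
2. *If $m=\omega(\log^2k)$ and $mn=\omega(k\log^2k)$, then the predictor of Theorem 3 has expected error $o(1)$.*

*Proof.* Rotation invariance of the filters makes $\mathbb E[\mathrm{err}^*]$ the same for all unit signals. Apply Lemma 1 and Theorems 2 and 3. ∎

In particular, every CNTK with $mn\le d/2=k^{1-o(1)}$ fails on this distribution, while the CNN succeeds with $mn=O(\log^3k)$.

**Comparison with the earlier bound.** The $\omega(1)$ bound of Karp et al. allows the biases to be tuned to $\mathbf w_\star$, which Theorem 2 does not. Theorem 3 shows that their bound cannot be raised beyond order $\log^2k$. With $m=\infty$ and $n=1$, it also rules out any infinite-width sample lower bound that holds for all biases.

We prove Theorems 2 and 3 in Appendix B. The lower bound has three steps.

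**Accuracy forces a spike.** Evaluate the odd part of a predictor on $r\asymp k$ random patches, one of which is the signal. If the predictor beats chance, anti-concentration forces the signal coordinate to dominate the resulting vector in $\mathbb R^r$.

**Measuring the features by their own scale.** Since moments may not exist, we define a scale $\tau$ through a truncated low-rank approximation problem. After removing a subspace of dimension much smaller than $r$, one copy of the signal contributes at most $2\tau$ to its own coordinate.

**Images add up like $\sqrt n$.** The optimality of $\tau$ forces each training image to lie at distance $\gtrsim\tau k/\sqrt N$ from the span of the others. A swapping argument then shows that combining $n$ images amplifies their common component by $O(\sqrt n)$. A spike therefore requires $\sqrt n\gtrsim k/\sqrt N$.

## 6 Conclusion

In this model, a fixed kernel can nearly match the CNN in width, and it can beat the CNN in samples. The advantage of LSA is that the CNN is efficient in both at once, and the trade-off for pooled kernels is $N\min(n,N)\asymp k^2$.

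We have not optimized the exponent $1/9$. For signals of norm exactly one, our CNTK lower bound covers only $m\le d/2$. It also remains open whether the same threshold holds for features that couple different patches.

## References

- N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- J. Fan, Y. Fan. High-dimensional classification using features annealed independence rules. *Ann. Statist.*, 2008.
- T. Gärtner, P. Flach, A. Kowalczyk, A. Smola. Multi-instance kernels. ICML, 2002.
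- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- S. Karp, E. Winston, Y. Li, A. Singh. Local signal adaptivity: provable feature learning in neural networks beyond kernels. NeurIPS, 2021.
- A. Lahoti, S. Karp, E. Winston, A. Singh, Y. Li. Role of locality and weight sharing in image-based tasks. ICLR, 2024.
- S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random features and kernel methods. arXiv:2101.10588, 2021.
- M. Refinetti, S. Goldt, F. Krzakala, L. Zdeborová. Classifying high-dimensional Gaussian mixtures. ICML, 2021.
- T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.
- H. Yang et al. Neural networks with sparse activation induced by large bias. arXiv:2301.00327, 2023.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

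# A Full proofs for Section 4

## A.1 Notation

The network is odd, so replacing $(X,y)$ by $(yX,1)$ leaves the loss unchanged. We may therefore assume that all labels are $1$. With $\lambda_a=1/(1+e^{f(X^a)})$, one step is
$$\mathbf w\leftarrow\mathbf w+\frac1B\sum_{a,i}\lambda_a\phi_b'(\langle\mathbf w,X_i^a\rangle)X_i^a,\qquad b\leftarrow b+\frac1{B\sqrt k}\sum_{a,i}\lambda_a\chi_b(\langle\mathbf w,X_i^a\rangle).$$
Here $\chi_b(z)=\mathrm{sign}(z)\mathbf 1\{|z|>|b|\}$. The derivative $\phi_b'$ is even, takes values in $[0,2]$, and equals $1$ when $|z|>|b|$.

Put $L=k/d\le\log^2k$, $R=\sqrt{k/B}$ and $c_t=\langle\mathbf w^{(t)},\mathbf w_\star\rangle$. Then $L\to\infty$, $L/B\to0$ and $\sqrt L/R\to0$. In A.2 and A.3, limits and $o(1)$ terms are in probability.

## A.2 The first step

With probability $1-o(1)$, we have $\|\mathbf w^{(0)}\|\le k^{-2}$ and $\|\sum_iX_i^a\|\le2\sqrt k$ for all $a$. Since $\phi_0(z)=z$, this gives $\lambda_a=\frac12+O(k^{-3/2})$. Hence
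$$\mathbf w^{(1)}=\tfrac12(\mathbf w_\star+\zeta)+O(1/k),\qquad\zeta\sim\mathcal N(0,(L/B)I_d).$$
Up to $O(k^{-1/2})$, the bias $b^{(1)}$ is a sum of $Bk$ independent fair signs divided by $2B\sqrt k$. That quotient has variance $1/(4B)$. Writing $s=\sigma\|\mathbf w^{(1)}\|$, we obtain
$$c_1\to\tfrac12,\qquad\frac{\|\mathbf w^{(1)}\|}{R}=\frac{s}{\sqrt{L/B}}\to\tfrac12,\qquad\frac{b^{(1)}}s\to0. \tag{1}$$

## A.3 The second step

The second batch is fresh, so it suffices to work along a deterministic sequence $(\mathbf w^{(1)},b^{(1)})$ satisfying (1). Write $b=b^{(1)}$ and $e=\mathbf w^{(1)}/\|\mathbf w^{(1)}\|$. In one image, the background responses are $sZ_1,\dots,sZ_k$ with the $Z_i$ independent standard Gaussians. Put
$$(V,V')=k^{-1/2}\sum_i\big(\phi_{b/s}(Z_i),\,\chi_{b/s}(Z_i)\big).$$
The summands are centered and converge in $L^2$ to $(Z_i,\mathrm{sign}\,Z_i)$. Thus $(V,V')$ converges in law to a Gaussian pair $(G,G')$ with standard marginals and correlation $\sqrt{2/\pi}$.

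Now $f_1(X)=O(1)+s\sqrt k\,V$ and $s\sqrt k\to\infty$, so $\lambda-\mathbf 1\{V<0\}\to0$. Since $\mathbb EV'^2\le1$, uniform integrability gives
$$\mathbb E\lambda\to\tfrac12,\qquad\mathbb E[\lambda V']\to\mathbb E[\mathbf 1\{G<0\}G']=-1/\pi .$$
The signal patches change the bias by $O(k^{-1/2})$. Chebyshev's inequality over the batch therefore gives $b^{(2)}\to-1/\pi$ and
$$\mathbf w^{(2)}=\mathbf w^{(1)}+(\tfrac12+o(1))\mathbf w_\star+\omega e+\zeta',\qquad\zeta'\perp e,$$
where $\omega e+\zeta'$ is the contribution of the background.

The variables $\phi_b'(sZ_i)Z_i$ are centered with variance at most $4$, and $|\lambda_a|\le1$, so $\mathbb E\omega^2\le4L$. Given all the $Z_i$ in the batch, $\zeta'$ is a centered Gaussian with covariance at most $(4L/B)I_d$. Also $\langle e,\mathbf w_\star\rangle=O(1/R)$. It follows that
$$c_2\to1,\qquad b^{(2)}\to-1/\pi,\qquad(\tfrac12-o(1))R\le\|\mathbf w^{(2)}\|\le(\tfrac52+o(1))R. \tag{2}$$

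## A.4 Conclusion: later steps

We show by induction that, for $2\le t\le k$,
$$\mathbf w^{(t)}=\mathbf w^{(2)}+h_t\mathbf w_\star,\qquad b^{(t)}=b^{(2)}+h_t/\sqrt k,\qquad0\le h_t\le2\log t. \tag{3}$$
For large $k$, (2) and (3) imply
$$b^{(t)}\le-\tfrac14,\qquad R/3\le\|\mathbf w^{(t)}\|\le3R,\qquad c_t+b^{(t)}\ge(1+h_t)/2 .$$
A fresh background patch therefore crosses the threshold with probability at most $2e^{-B/(288L)}\le2k^{-3}$. An image with no such patch is classified correctly, so $\mathrm{err}(f_t)\le1/k$.

If the next batch has no such patch, the update preserves the form (3), with $0\le h_{t+1}-h_t\le e^{-h_t/2}$. Since $e^{x/2}\le1+x$ on $[0,1]$, we get $e^{h_{t+1}/2}\le e^{h_t/2}+1\le t+1$. The total failure probability is at most $k^2B\cdot2k^{-3}=o(1)$. Finally, $c_t/\|\mathbf w^{(t)}\|=O(\log k/R)$, which proves Theorem 1. ∎

# B Full proofs for Section 5

## B.1 Preliminaries

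We use two published facts.

**Fact 1** (Esseen [1968]). *If $\xi_1,\xi_2,\dots$ are i.i.d. real random variables and $\mathcal I$ is an interval of length $\Delta>0$, then*
$$\Pr\Big[\sum_{i\le k}\xi_i\in\mathcal I\Big]^2\cdot k\,\mathbb E\min\{1,(\xi_1-\xi_2)^2/\Delta^2\}\le C .$$

**Fact 2** (Negative second moment identity, Tao and Vu [2010]). *If $Q$ has linearly independent columns, then $\mathrm{tr}(Q^\top Q)^{-1}=\sum_aD_a^{-2}$, where $D_a$ is the distance from column $a$ to the span of the others.*

The next lemma is a standard leverage calculation.

**Lemma 2.** *Let $\xi_0,\dots,\xi_M$ be i.i.d. in $\mathbb R^N$. With probability at least $1-2N/(M+1)$, we can write $\xi_0=\sum_{j\ge1}c_j\xi_j$ with $\sum_jc_j^2\le1$.*

*Proof.* Let $W=\{(\langle v,\xi_j\rangle)_{j=0}^M:v\in\mathbb R^N\}$ and $\ell=\|P_We_0\|^2$. By exchangeability, $\mathbb E\ell\le N/(M+1)$. The vector $x=P_{W^\perp}e_0$ satisfies $\sum_jx_j\xi_j=0$ and $x_0=\|x\|^2=1-\ell$. If $\ell\le1/2$, the coefficients $c_j=-x_j/x_0$ have squared norm $\ell/(1-\ell)\le1$. Apply Markov's inequality. ∎

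**Lemma 3.** *Fix $\mathbf w_\star$, and suppose that $\beta+\langle v,\Psi(\cdot)\rangle$ has error below $\frac12-\gamma$, where $\gamma>0$. Let $g(x)=\langle v,\psi(x)-\psi(-x)\rangle$. Then $\Delta:=g(\mathbf w_\star)>0$ and, for some $C_1\ge1$,*
$$\mathbb E_{x\sim\nu}\min\{1,g(x)^2/\Delta^2\}\le\frac{C_1}{\gamma^2k}.$$

*Proof.* Let $h=\langle v,\psi(\cdot)\rangle$ and $S=\beta+\sum_{i\le k}h(z_i)$, with the $z_i$ drawn independently from $\mu$. Twice the accuracy is
$$\Pr[S>-h(\mathbf w_\star)]+\Pr[S<-h(-\mathbf w_\star)]\le1+\Pr[-h(\mathbf w_\star)<S<-h(-\mathbf w_\star)].$$
So $\Delta>0$, and $S$ lies in an interval of length $\Delta$ with probability at least $2\gamma$.

Write $[x]=\min\{1,x^2/\Delta^2\}$. Fact 1 gives $\mathbb E[h(z_1)-h(z_2)]\le C/(\gamma^2k)$ in this notation. By symmetry of $\mu$, the variable $g(z_1)$ is a difference of two variables with the law of $h(z_1)-h(z_2)$. Since $[x-x']\le2[x]+2[x']$, the expectation of $[g(z_1)]$ is at most $4C/(\gamma^2k)$.

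Under the camouflage coupling, $[g(w)]\le4[g(z')]+4[g(z'')]$. Passing from $\mu$ to $\nu$ therefore costs a further factor of at most $16$. ∎

## B.2 Warm up: more images than features

Fix $0<\gamma\le1/2$ and assume $\Lambda\le c\gamma^9$ for a sufficiently small $c$. We will prove
$$\Pr[\mathrm{err}^*<\tfrac12-\gamma]\le172\gamma. \tag{4}$$
Theorem 2 follows by taking $\gamma=(\Lambda/c)^{1/9}$; it is trivial if this value exceeds $1/2$.

Set
$$r=\Big\lfloor\frac{\gamma^2k}{2C_1}\Big\rfloor,\qquad q=\lfloor\gamma r\rfloor,\qquad M=\lceil N/\gamma\rceil,\qquad\theta=q/M .$$
Since $\Lambda\ge k^{-2}$, we have $\gamma^3k\ge c^{-1/2}$. For small $c$, it follows that $q\ge\gamma^3k/(8C_1)$ and
$$N\min(n,N)\le2^{-14}\gamma^3q^2. \tag{5}$$

Generate the signal as follows. Draw independent *probes* $x_1,\dots,x_r\sim\nu$ and an independent uniform index $J\in[r]$, and put $\mathbf w_\star=x_J$. Define a linear map $A:\mathbb R^N\to\mathbb R^r$ and a map $u:\mathbb R^d\to\mathbb R^r$ by
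$$(Av)_i=\langle v,\psi(x_i)-\psi(-x_i)\rangle,\qquad u(z)=A\psi(z).$$
Let $G$ be the $r\times n$ matrix with columns
$$G_a=A\Psi(X^a)=u(y_a\mathbf w_\star)+H_a .$$
Given the probes, each $H_a$ is a sum of $k$ independent copies of $u(z)$ with $z\sim\mu$. The $H_a$ are independent of each other, of $J$ and of the labels.

A *spike* is a nonzero $g\in\mathrm{range}(G)$ with $g_J^2\ge\|g\|^2/2$.

Condition on $J$, $\mathbf w_\star$ and the training set, and suppose that $\mathrm{err}^*<\frac12-\gamma$. Fix $v\in\mathrm{span}\{\Psi(X^a)\}$ as in Lemma 3, and let $g=Av$. The other probes are still independent with law $\nu$, so
$$\Pr\Big[\sum_{i\ne J}g_i^2\ge g_J^2\Big]\le\sum_{i\ne J}\mathbb E\min\{1,g_i^2/g_J^2\}\le\tfrac12 .$$
Hence (4) follows once we show
$$\Pr[\text{a spike exists}]\le86\gamma. \tag{6}$$

If $n>N$, then (5) gives $N\le q\le\gamma r$. A spike forces $\|P_{\mathrm{range}(A)}e_J\|^2\ge1/2$. This quantity has mean at most $N/r$, so (6) holds by Markov's inequality.

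From now on $n\le N$. Since $M\le2N/\gamma$, (5) gives
$$2n\le q,\qquad q\theta\ge2^{13}n/\gamma^2. \tag{7}$$

## B.3 The scale of the background

In this subsection the probes are fixed and $z\sim\mu$.

**Lemma 4.** *There are $\tau\ge0$ and a subspace $F\subseteq\mathbb R^r$ of dimension $2q$ such that $\rho(z)=\mathrm{dist}(u(z),F)$ satisfies*
$$\Pr[\rho>\tau]\le\theta,\qquad\mathbb E\big(\rho^2\mathbf 1\{\rho\le\tau\}\big)\le\theta\tau^2. \tag{8}$$
*Moreover, if $\tau>0$, then every subspace $W$ of dimension at most $2q$ satisfies*
$$\mathbb E\min\{1,\mathrm{dist}(u(z),W)^2/\tau^2\}\ge\theta. \tag{9}$$

*Proof.* For $\dim W=2q$ and $s>0$, let $\mathcal R_W(s)=\mathbb E\min\{1,\mathrm{dist}(u(z),W)^2/s^2\}$. This is jointly continuous and nonincreasing in $s$, and it tends to zero as $s\to\infty$. Put
$$\tau=\inf\{s>0:\min_W\mathcal R_W(s)\le\theta\}.$$
The sets $\{W:\mathcal R_W(s)\le\theta\}$ for $s>\tau$ are nonempty, compact and nested. Choose $F$ in their intersection. Letting $s\downarrow\tau$ gives (8), including when $\tau=0$. Letting $s\uparrow\tau$ gives (9) in dimension $2q$, and hence in smaller dimensions. ∎

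**Lemma 5.** *Suppose $\tau>0$, and let $D=\tau\sqrt{q\theta/32}$. For every fixed $h\in\mathbb R^r$ and every fixed subspace $W$ of dimension at most $q$,*
$$\Pr[\mathrm{dist}(h+H_1,W)\le D]\le e^{-q\theta/8}.$$

*Proof.* Condition on all but $q$ of the $k$ summands of $H_1$, and absorb them into $h$. Generate each remaining summand by drawing $z_j',z_j''\sim\mu$ independently and choosing one with a fair sign $\varepsilon_j$. Then
$$h+H_1=h'+\sum_{j\le q}\varepsilon_j\delta_j,\qquad\delta_j=\tfrac12\big(u(z_j')-u(z_j'')\big),$$
where $h'$ does not depend on the signs.

Let $W_j=W+\mathrm{span}(\delta_1,\dots,\delta_{j-1})$, $\ell_j=\mathrm{dist}(\delta_j,W_j)$ and $Y_j=\min\{1,4\ell_j^2/\tau^2\}$. We have
$$2\ell_j\ge\mathrm{dist}\big(u(z_j'),\,W_j+\mathbb Ru(z_j'')\big),$$
and the last subspace has dimension at most $2q$. By (9), the mean of $Y_j$ given the earlier pairs is at least $\theta$.

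Let $o_j$ be the unit vector along $P_{W_j^\perp}\delta_j$, or zero if $\ell_j=0$. These vectors are orthogonal to each other and to $W$. Also
$$\langle o_j,h+H_1\rangle=\varepsilon_j\ell_j+T_j,$$
where $T_j$ depends only on the pairs and on $\varepsilon_{j+1},\dots,\varepsilon_q$.

Put $\xi_j=\mathbf 1\{\varepsilon_j=\mathrm{sign}\,T_j\}$, with $\mathrm{sign}\,0=1$. Given the pairs, the map $\varepsilon\mapsto\xi$ is a triangular bijection. The $\xi_j$ are therefore independent fair bits, independent of the pairs. Bessel's inequality gives
$$\mathrm{dist}(h+H_1,W)^2\ge\sum_j\xi_j\ell_j^2\ge\frac{\tau^2}4\sum_j\xi_jY_j .$$
Using $e^{-x}\le1-x/2$ on $[0,1]$ and conditioning successively, we get $\mathbb E\exp(-\sum_j\xi_jY_j)\le e^{-q\theta/4}$. Markov's inequality now bounds $\Pr[\sum_j\xi_jY_j\le q\theta/8]$ by $e^{-q\theta/8}$. ∎

These distances bound each coefficient $|\alpha_a|$ by $\|G\alpha\|/D$. Summing those bounds would lose a factor of $n$. The next lemma loses only $\sqrt n$.

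**Lemma 6.** *Suppose $\tau>0$. Fix $J$, the labels and a set $T\subseteq[n]$. With probability at least $1-\sqrt5\,\gamma$,*
$$\Big|\sum_{a\in T}\alpha_a\Big|\le\frac{\sqrt n}{\gamma D}\|G\alpha\|\qquad\text{for all }\alpha\in\mathbb R^n .$$

*Proof.* Let $\pi$ be the failure probability. Let $G'$ be an independent copy of $G$ under the same conditioning, and put $Q=[G,G']$. Let $\Omega$ be the event that every column of $Q$ is at distance more than $D$ from the span of the others. The columns are independent, so Lemma 5 and (7) give
$$\Pr[\Omega^c]\le2ne^{-q\theta/8}\le16n/(q\theta)\le\gamma^2 .$$
On $\Omega$, the matrix $\Sigma=(Q^\top Q)^{-1}$ has trace at most $2n/D^2$ by Fact 2.

Put $s_a=e_a-e_{n+a}$ and $s=\sum_{a\in T}s_a$. Swapping $G_a$ with $G_a'$ preserves the law of $Q$ and the event $\Omega$. For $a'\ne a$, it changes the sign of $s_a^\top\Sigma s_{a'}$. The cross terms therefore have mean zero, and
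$$\mathbb E\big(s^\top\Sigma s\,\mathbf 1_\Omega\big)=\sum_{a\in T}\mathbb E\big(s_a^\top\Sigma s_a\mathbf 1_\Omega\big)\le2\,\mathbb E\big(\mathrm{tr}\,\Sigma\,\mathbf 1_\Omega\big)\le4n/D^2. \tag{10}$$

With probability $\pi^2$, the conclusion fails for both $G$ and $G'$. There are then $\alpha,\alpha'$, each summing to $1$ over $T$, with $\|G\alpha\|,\|G'\alpha'\|<\gamma D/\sqrt n$. The vector $x=(\alpha,-\alpha')$ has $s^\top x=2$ and $\|Qx\|<2\gamma D/\sqrt n$.

On $\Omega$, Cauchy–Schwarz gives $4\le(s^\top\Sigma s)\|Qx\|^2$, so $s^\top\Sigma s>n/(\gamma^2D^2)$. By (10) and Markov's inequality, $\pi^2\le4\gamma^2+\gamma^2$. ∎

## B.4 Conclusion: fewer images than features

Draw fresh patches $z_1,\dots,z_M\sim\mu$, and define
$$\mathcal S=F+\mathrm{span}(H_1,\dots,H_n)+\mathrm{span}\{u(z_j):\rho(z_j)>\tau\},\qquad P=P_{\mathcal S^\perp}.$$
Given the probes, $\mathcal S$ and the $z_j$ are independent of $J$. Consider four events. We bound the failure probabilities of (a), (b) and (d) for each fixed list of probes.

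**(a)** *$\|P_{\mathcal S}e_J\|\le1/4$.* By (7) and (8), $\mathbb E\dim\mathcal S\le2q+n+\theta M\le4q$. So this fails with probability at most $64q/r\le64\gamma$.

**(b)** *$\sum_j(Pu(z_j))_J^2\le\tau^2$.* By construction, $\|Pu(z_j)\|\le\rho(z_j)\mathbf 1\{\rho(z_j)\le\tau\}$. By (8), the sum has mean at most $M\theta\tau^2/r\le\gamma\tau^2$. So this fails with probability at most $\gamma$, including when $\tau=0$.

**(c)** *For both signs, $\psi(\pm\mathbf w_\star)=\sum_jc_j^\pm\psi(z_j)$ with $\|c^\pm\|\le2$.* Couple $\mathbf w_\star$ with $z',z''$ as in the definition of camouflage, independently of the $z_j$. Each of $\pm z',\pm z''$ has law at most $2\mu$. By Lemma 2, the feature vector of each has a representation of norm at most $1$, except with probability $4N/(M+1)\le4\gamma$. Since $|a'|+|a''|\le2$, event (c) fails with probability at most $16\gamma$.

**(d)** *If $\tau>0$, then for all $\alpha$, the sums $s_\pm=\sum_{a:y_a=\pm1}\alpha_a$ satisfy $|s_\pm|\le\|G\alpha\|/(16\tau)$.* By (7), $\sqrt n/(\gamma D)\le1/(16\tau)$. Applying Lemma 6 to each class shows that this fails with probability at most $5\gamma$.

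All four events hold with probability at least $1-86\gamma$. Assume that they do. By (b), (c) and Cauchy–Schwarz,
$$|(Pu(\pm\mathbf w_\star))_J|\le2\tau .$$
Take any $g=G\alpha$. Since $PH_a=0$ for all $a$,
$$Pg=s_+Pu(\mathbf w_\star)+s_-Pu(-\mathbf w_\star).$$
Thus $|(Pg)_J|\le\|g\|/4$, by (d) if $\tau>0$ and trivially if $\tau=0$. Together with (a), this gives
$$|g_J|\le|\langle P_{\mathcal S}e_J,g\rangle|+|(Pg)_J|\le\|g\|/2 .$$
No spike exists. This proves (6), and with it Theorem 2. ∎

## B.5 Proof of Lemma 1

If $\nu=\mu$, take $z'=z''=w$ and $(a',a'')=(1,0)$. Now let $w$ be uniform on the unit sphere.

In case 1, let $\varrho$ be independent of $w$ and distributed as the norm of $z\sim\mu$, conditioned on being at least $1/2$. The conditioning event has probability $1-o(1)$. Take $z'=z''=\varrho w$ and $(a',a'')=(1/\varrho,0)$.

In case 2, enlarge $U$ to dimension $\lfloor d/2\rfloor$ and write $w=w_U+w_\perp$. Let $\varrho$ be independent of $w$ and distributed as $\|P_{U^\perp}z\|$, conditioned on being at least $1/2$. This event also has probability $1-o(1)$. Set
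$$z',z''=w_U\pm\varrho\frac{w_\perp}{\|w_\perp\|},\qquad a',a''=\frac12\Big(1\pm\frac{\|w_\perp\|}\varrho\Big).$$
Then $a'+a''=1$, $a'z'+a''z''=w$ and $|a'|+|a''|\le2$. The required identity follows because $\psi$ is affine on the cosets $\pm w_U+U^\perp$.

It remains to compare laws. The direction of $w_\perp$ is uniform and independent of $w_U$. Let $p_j$ be the $\chi^2_j$ density. By Bayes' rule, the density of $w_U$ at $x$, relative to the law of $P_Uz$, is
$$p_{\lceil d/2\rceil}(d-d\|x\|^2)\,/\,p_d(d).$$
By Stirling's formula, both $\sup p_j$ and $p_j(j)$ equal $(1+o(1))/\sqrt{4\pi j}$. The laws of $z'$ and $z''$ are therefore at most $(\sqrt2+o(1))\mu\le2\mu$. ∎

## B.6 Proof of Theorem 3

Let $\hat\pi(x,x')$ be the fraction of filters active on both $x$ and $x'$, and let $\pi(x,x')$ be its mean. For $m=\infty$ the two coincide. Up to a positive factor,
$$K(X,X')=\sum_{i,j}\kappa(X_i,X_j'),\qquad\kappa(x,x')=\langle x,x'\rangle\,\hat\pi(x,x')/p .$$
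The kernel $\kappa$ is odd in each argument.

Put $\delta=d^{-1/3}$. We have $z_p^2\le2\log k$, and the Gaussian hazard rate at $z\ge0$ is at most $z+1$. Multiplying $z_p$ by $1+O(\delta)$ therefore changes its tail probability by a factor $1+o(1)$.

**Signal term.** It follows that $\pi(\mathbf w_\star,\mathbf w_\star)=(1+o(1))p$. By Chebyshev's inequality for the binomial distribution,
$$\Pr[\kappa(\mathbf w_\star,\mathbf w_\star)<1/2]\le C/(mp)\le C/\sqrt m. \tag{11}$$

**Noise terms.** Let $x'\sim\mu$, and let $x$ be either $\mathbf w_\star$ or an independent draw from $\mu$. Except with probability $e^{-cd^{1/3}}$, both norms are within $\delta$ of $1$ and $|\langle x,x'\rangle|\le\delta$.

On this event, the two responses of a standard Gaussian filter have a covariance matrix with eigenvalues in $[1-4\delta,1+4\delta]$. Their joint density is at most $\frac{1+4\delta}{1-4\delta}$ times that of $\mathcal N(0,(1+4\delta)I_2)$, so $\pi(x,x')\le2p^2$.

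Given the patches, $\mathbb E\hat\pi^2\le\pi/m+\pi^2$. Also $\mathbb E\langle x,x'\rangle^2\le2/d$. Bounding the exceptional event by Cauchy–Schwarz, we obtain
$$\mathbb E\kappa(x,x')^2\le\frac2d\Big(\frac2m+4p^2\Big)+Ck^2e^{-cd^{1/3}/2}\le\frac Cd\Big(\frac1m+\frac1{k^2}\Big). \tag{12}$$

**Summing up.** For a test example $(X,y)$, oddness gives
$$\frac yn\sum_ay_aK(X^a,X)=\kappa(\mathbf w_\star,\mathbf w_\star)+\sum_j\kappa(\mathbf w_\star,z_j)+\frac1n\sum_{a,i}\kappa(z_i^a,\mathbf w_\star)+\frac1n\sum_{a,i,j}\kappa(z_i^a,z_j).$$
Here the $z_j$ and $z_i^a$ are the background patches multiplied by their labels, and they are i.i.d. with law $\mu$.

Distinct noise terms involve distinct sets of patches and are odd in each of them, so they are orthogonal. The second moment of their sum is thus at most $2k+k^2/n$ times the bound (12). An error requires either the event in (11) or a noise sum of magnitude at least $1/2$. Chebyshev's inequality completes the proof. ∎
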